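# A Short Proof of the Sampling Guarantee for Tensor Belief Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Wrigley, Lee & Ye (2017), which bounds the sample size needed by tensor belief propagation and shows that the algorithm is consistent. The proof follows a single output while the exact multiplications are replaced by sampled ones, one at a time. Each replacement turns that output into an average of independent, unbiased estimates of its previous value. One exponential moment calculation then gives both parts of the theorem, and no intermediate message has to be shown to be accurate. The argument also improves the bound, from quadratic to linear in the number of cliques (up to a logarithm) and from linear to logarithmic in the induced width.

## 1. Introduction

The junction tree algorithm computes the marginals of a graphical model exactly, but the tables it manipulates can be exponentially large. *Tensor belief propagation* (TBP), due to Wrigley et al. (2017), stores each table as a mixture of rank-1 tensors and approximates each product of two tables by $K$ sampled terms.

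Their main theorem concerns a binary model with $C$ max-cliques and a junction tree of induced width $T$. Suppose that the sampled terms are at most $M$ and the products being approximated are at least $B$. Then a sample size of

$$\mathcal{O}\left(\frac{C^2}{\epsilon^2}\frac{M}{B}\left(\log C+T+\log\frac{2}{\delta}\right)\right) \tag{1}$$

gives all unnormalised marginals to relative error $\epsilon$, with probability at least $1-\delta$. When $B=0$, the estimates are still consistent.

Our proof rests on the fact that an output of TBP uses each intermediate product at most once. When the later operations are exact, the output is therefore a non-negative linear function of that product. A random table can then be replaced in the analysis by a single random number. This leads to one tail bound, which yields both consistency and a sample size smaller than (1).

## 2. Related Work

The only earlier proof that we know is that of Wrigley et al. (2017). They apply a Chernoff bound to every cell of every product and take a union bound over the $\mathcal{O}(2^TC^2)$ cells. They then compound the resulting relative errors through the junction tree, and choose a tolerance for each multiplication so that the compounded error is small. This argument requires $B>0$. Consistency has a second proof, in their supplementary material, with its own lemmas on convergence in probability. Our proof needs no estimate for individual cells, no union bound over multiplications, no tolerance for each step and no second argument for $B=0$.

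The probabilistic devices we use are known. Interpolating between an exact and a sampled computation by a martingale is standard for unnormalised particle estimates (Del Moral, 2004), and variance bounds that are linear in the number of steps are known in that setting (Cérou et al., 2011). For particle methods on trees, unbiasedness and consistency were studied by Lindsten et al. (2017) and Kuntz et al. (2024).

The closest argument to ours is the analysis of approximate Gaussian elimination by Kyng & Sachdeva (2016). They treat a sequence of sampled eliminations as a matrix martingale and freeze it once its error becomes too large. We apply a scalar version of this idea to TBP. The exponential moment calculation is the classical one behind the inequalities of Bernstein and Freedman (1975). We carry it out in full, so no concentration inequality is assumed.

## 3. Preliminaries

Consider a Markov random field (MRF) on binary variables $X_1,\dots,X_N$, with a non-negative potential $\phi_c$ on each of its $C$ max-cliques. Its unnormalised marginals are

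$$D_i(x_i)=\sum_{\mathbf{X}:\,X_i=x_i}\ \prod_c\phi_c(\mathbf{X}_c).$$

Fix a junction tree of induced width $T$. Every variable lies in a max-clique, and every clique lies in a cluster of at most $T+1$ variables, so $N\le C(T+1)$. As in Wrigley et al. (2017), the tree has at most $C$ clusters.[^1]

Each potential is assigned to one cluster. Let $\Phi_t$ be the product of the potentials assigned to cluster $t$, or the constant $1$ if there are none. The junction tree algorithm computes

$$m_{t\to s}=\sum_{\mathbf{X}_t\setminus\mathbf{X}_s}\Phi_t\prod_{u\sim t,\ u\ne s}m_{u\to t},\qquad D_i=\sum_{\mathbf{X}_s\setminus X_i}\Phi_s\prod_{t\sim s}m_{t\to s}, \tag{2}$$

where $\sim$ denotes adjacency and, in the second equation, $s$ is a cluster containing $X_i$ (Koller & Friedman, 2009).

Substituting the messages into the second equation gives a *formula* for $D_i(x_i)$, built from marginalisations and pairwise products. Since the clusters form a tree, each $\Phi_t$ occurs in it once. Its leaves are the $C$ potentials and at most $C$ constants $1$, so it contains $n\le 2C$ pairwise products. We number them $1,\dots,n$ so that each comes after all products inside its operands.

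[^1]: This serves only to count the clusters with $\Phi_t=1$. If multiplication by a constant is done exactly, the proof applies to any junction tree.

## 4. Tensor Belief Propagation

TBP evaluates (2) with exact marginalisations and sampled products. We write $\tilde D_i(x_i)$ for its output. We first recall the operations and then prove the theorem.

### 4.1. Mixtures and Marginalisation

Every function is stored as a mixture $f=\sum_k w_kf_k$. The weights $w_k$ form a probability vector, and each $f_k$ is a non-negative rank-1 tensor, i.e. a product of non-negative univariate functions. The potentials are given exactly in this form.

Marginalisation is performed term by term. Between operations, a mixture may be *reweighted* by moving scalar factors between its weights and its terms. This leaves $f$ unchanged, and our analysis allows any fixed rule for doing so.

### 4.2. Multiplication

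To multiply $f=\sum_k w_kf_k$ by $g=\sum_l w'_lg_l$, TBP uses fresh randomness to draw $K$ independent terms $\psi_1,\dots,\psi_K$, choosing $f_kg_l$ with probability $w_kw'_l$. It returns $\frac1K\sum_r\psi_r$. We call $h=fg$ the *target* of the multiplication. Given the two operands, $\mathbb{E}[\psi_r]=h$.

### 4.3. Theoretical Analysis

**Theorem 1.** Let $M>0$ and $B\ge0$ be constants such that, in every multiplication, all entries of the sampled terms are at most $M$ and all entries of the target are at least $B$. Let $\epsilon,\delta\in(0,1]$. If $B>0$ and

$$K\ge\frac{32\,C}{\epsilon^2}\,\frac{M}{B}\,\ln\frac{4C(T+1)}{\delta}, \tag{3}$$

then with probability at least $1-\delta$,

$$(1-\epsilon)D_i(x_i)\le\tilde D_i(x_i)\le(1+\epsilon)D_i(x_i)\quad\text{for all } i \text{ and } x_i.$$

Moreover, $\tilde D_i(x_i)\to D_i(x_i)$ in probability as $K\to\infty$, even if $B=0$.

The logarithm in (3) is at most $\ln C+T+2\ln(2/\delta)$, so this contains Theorem 1 of Wrigley et al. (2017).

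*Proof.* Fix $i$ and $x_i$. Let $V_j$ be the value of the formula for $D_i(x_i)$ when products $1,\dots,j$ use the samples drawn by TBP and the remaining products are exact. Thus $V_0=D_i(x_i)$ and $V_n=\tilde D_i(x_i)$.

*One multiplication.* Condition on the draws in products $1,\dots,j-1$, and write $\mathbb{E}_j$ for the conditional expectation. These draws fix the operands and the target $h$ of product $j$. In both $V_{j-1}$ and $V_j$, the result of this product is used once, and from then on is only summed or multiplied by fixed non-negative functions. So there is a linear functional $L$ with non-negative coefficients such that

$$V_{j-1}=L(h),\qquad V_j=\frac1K\sum_{r=1}^K Y_r,\qquad\text{where } Y_r=L(\psi_r).$$

The $Y_r$ are conditionally i.i.d. and non-negative, with mean $V_{j-1}$. In particular $\mathbb{E}[V_n]=V_0$, so if $V_0=0$ the estimate is almost surely exact. Otherwise divide the value of the formula by $D_i(x_i)$, so that $V_0=1$.

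There is a constant $b$, independent of $K$, such that

$$Y_r\le b\quad\text{whenever } V_{j-1}\le2. \tag{4}$$

Indeed, if $B>0$, applying $L$ to the entrywise inequality $\psi_r\le(M/B)h$ shows that $b=2M/B$ works. If $B=0$, some $b$ still exists, because $Y_r$ is a fixed polynomial in the entries of the potentials, of $\psi_r$ and of earlier sampled products, and the sampled entries all lie in $[0,M]$.

*The whole formula.* Freeze the error as soon as it exceeds $\epsilon$. That is, let $\tau$ be the first $j$ with $|V_j-1|>\epsilon$, or $\infty$ if there is none, and put $S_j=V_{\min(j,\tau)}-1$. Then $S_0=0$, and $|V_n-1|>\epsilon$ implies $|S_n|>\epsilon$.

Let $|\lambda|\le K/b$. The draws before product $j$ determine both $S_{j-1}$ and whether $\tau\ge j$. If $\tau\ge j$, then $V_{j-1}\le2$, so $Y_1$ and its mean $V_{j-1}$ lie in $[0,b]$, and $\mathbb{E}_j[Y_1^2]\le bV_{j-1}\le 2b$. Hence $U=\lambda(Y_1-V_{j-1})/K$ satisfies $|U|\le1$, $\mathbb{E}_j[U]=0$ and $\mathbb{E}_j[U^2]\le2b\lambda^2/K^2$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

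$$\mathbb{E}_j\big[e^{\lambda(S_j-S_{j-1})}\big]=\big(\mathbb{E}_j[e^U]\big)^K\le\Big(1+\frac{2b\lambda^2}{K^2}\Big)^K\le e^{2b\lambda^2/K}.$$

If $\tau<j$, then $S_j=S_{j-1}$ and the same upper bound is trivial. Applying it to the $n\le2C$ steps in turn gives $\mathbb{E}[e^{\lambda S_n}]\le e^{4Cb\lambda^2/K}$. Markov's inequality with $\lambda=\pm\epsilon K/(8Cb)$ now yields

$$P\big(|V_n-1|>\epsilon\big)\le P\big(|S_n|>\epsilon\big)\le2\exp\Big(-\frac{\epsilon^2K}{16\,Cb}\Big). \tag{5}$$

The right side tends to $0$ as $K\to\infty$, which proves consistency. If $B>0$, then $b=2M/B$ and (3) make it at most $\delta/(2C(T+1))$. Summing over the $2N\le2C(T+1)$ pairs $(i,x_i)$ completes the proof. □

The guarantee for normalised marginals follows as in Wrigley et al. (2017).

**Corollary 1.** Under the assumptions of Theorem 1 with $B>0$, let $p_i$ and $\tilde p_i$ be the normalisations of $D_i$ and $\tilde D_i$, and let $\gamma\in(0,1]$. If (3) holds with $\epsilon=\gamma/3$, then with probability at least $1-\delta$,

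$$(1-\gamma)p_i(x_i)\le\tilde p_i(x_i)\le(1+\gamma)p_i(x_i)\quad\text{for all } i \text{ and } x_i.$$

*Proof.* On the event in Theorem 1, the numerator and denominator of $\tilde p_i(x_i)$ both have relative error at most $\epsilon$. For $\epsilon\le1/3$ we have $\frac{1+\epsilon}{1-\epsilon}\le1+3\epsilon$ and $\frac{1-\epsilon}{1+\epsilon}\ge1-3\epsilon$. □

The two improvements over (1) come from the steps that the proof omits. A factor of $C$ is saved because the errors of successive multiplications are centred, so we can add their variances instead of their absolute values. The term $T$ becomes $\ln(T+1)$ because the union bound ranges only over the outputs.

We have taken the target of a multiplication to be the product of the two mixtures actually supplied to it, which is the mean that appears in the Chernoff bound of Wrigley et al. (2017). Their hypothesis could also be read as a bound on the products in the exact junction tree algorithm. The same proof covers this reading.

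**Proposition 1.** Theorem 1 remains true if $B$ is instead a lower bound on the entries of every pairwise product in the exact evaluation of (2).

*Proof.* The lower bound was used only to show that $Y_r\le2M/B$ when $B>0$ and $\tau\ge j$. Number the products in depth-first post-order, so that those inside the operands of product $j$ are $m+1,\dots,j-1$ for some $0\le m<j$. Let $h^*$ be the value of product $j$ in the exact evaluation. Then $L(h^*)$ is the value of the formula with only products $1,\dots,m$ sampled, which is $V_m$. If $\tau\ge j$, then $V_m\le2$. Applying $L$ to $\psi_r\le(M/B)h^*$ gives $Y_r\le2M/B$. □

## 5. Conclusion and Future Work

We derived the sample size guarantee and the consistency of TBP from the single tail bound (5). The algorithm is unchanged, so the sharper bound (3) applies to existing implementations. The proof does not use the rank-1 form of the terms, which matters only for making the operations fast.

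The ratio $M/B$ can still be very large. It enters the proof of Theorem 1 only as an upper bound on $L(\psi_r)/L(h)$, a ratio of weighted sums that may be much smaller than the worst ratio in a single cell. Identifying models for which this happens could give useful guarantees when some entries of the targets are tiny or zero.
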